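# Vertices, Facets, and the Limits of Geometric Reductions

Claude

*Autonomous unpublished manuscript*

We study reductions between classes of geometric concepts in which the size of the target may depend on the dimension and size of the source, but not on the precision of its coordinates. The maps on instances and concepts are otherwise arbitrary. We show that, for the affine preimages of any fixed set, every such reduction to boolean combinations of halfspaces yields a description of the set by equally many polynomials of low degree. Two unconditional exponential separations follow. First, polytopes with $2d$ vertices in $\mathbf R^d$ do not reduce to polytopes with $2^{o(d)}$ facets in dimension $2^{o(d)}$, nor to any other boolean combination of that many halfspaces. This confirms, for these reductions, the expectation of Long and Warmuth that facets are a weaker encoding than vertices. Second, the affine preimages of the correlation polytope do not reduce to polytopes with few vertices in low dimension. Thus the exponential lower bound on linear programs for this polytope survives arbitrary nonlinear encodings.

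## 1. Introduction

A prediction preserving reduction [PW90] maps instances to instances and concepts to concepts while preserving membership. Long and Warmuth [LW94] used such reductions to show that polytopes given by their vertices are as hard to predict as boolean circuits. They judged it unlikely that the same holds for polytopes given by their facets, because membership is then easy to test in parallel. This is evidence rather than proof, since the two maps may do a great deal of work before the test is run. They also asked whether a discontinuous instance map can reduce intersections of two halfspaces to single halfspaces, continuous maps having been excluded in [HP89]. Both questions concern what can be gained by an arbitrary change of encoding.

We answer this for *precision-free* reductions. In these, the dimension of the target and its number of facets or vertices do not grow with the number of bits in the source coordinates. The duality transformation and the reduction for flats in [LW94] are of this kind, as is linearization by polynomial features. We assume neither continuity nor computability, and we allow new maps for each finite set of instances and concepts.

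Such reductions can do things that polynomials cannot. Take a convex polygon whose vertices have abscissae $c_1<\dots<c_v$. In the $i$th of the $v+1$ vertical slabs, it is the positive set of a polynomial $p_i$ of degree at most 2. On a finite set in general position, for large $M$, it is therefore the positive set of
$$\sum_{i=0}^{v}M^{\,ix_1-c_1-\dots-c_i}\,p_i(x).$$
This is one halfspace in $6(v+1)$ features, although no single polynomial describes a triangle.

Our main theorem says that this advantage disappears when there are enough spare dimensions. Let $S\subseteq\mathbf R^k$ be any set, where $k\ge2$, and let $d\ge3k+1$. Suppose that the affine preimages of $S$ in $\mathbf R^d$ reduce to boolean functions of $r$ halfspaces in $\mathbf R^{D-1}$. Then, away from boundaries, $S$ is such a function of the signs of $r$ polynomials, whose degree $t$ satisfies
$$\binom{t+d-2k-1}{t}\le D.$$
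Conversely, such polynomials give a reduction with $D=\binom{t+d}{t}$ (Theorem 8). There are two principal consequences.

- Facets reduce to vertices with polynomial blowup. In the other direction, for polytopes with $2d$ vertices in dimension $d=3k+1$, either $D\ge2^k$ or $r\ge2^k/\log_2D$. This holds however the $r$ halfspaces are combined, and so covers threshold circuits of any depth (Theorem 10).
- Any reduction from the affine preimages of the $n$th correlation polytope, in dimension $O(n^2)$, to polytopes with $v$ vertices has $\max(v,D)\ge2^{n/12}$ (Theorem 13).

We do not prove these bounds for reductions whose size may grow polynomially with the bit length. For those, the first bound would give a lower bound at the second level of the communication hierarchy of [BFS86], which to our knowledge is open. The second would imply $\mathrm P\ne\mathrm{NP}$, by the completeness theorem of [LW94].

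The closest earlier work treats a *single* target halfspace, where the least $D$ is called the sign-rank [BES02, For02]. Bun, Mande, and Thaler [BMT21] proved a quasipolynomial lower bound for intersections of two majorities. Bun and Juvekar [BJ26] recently showed that the corresponding communication class is not closed under intersection. Closure in constant dimension is discussed in [HHP+22, GHIS25]. Sign-rank bounds cannot separate vertices from facets, since intersections of halfspaces have large sign-rank themselves.

The closest work to our second bound is on extended formulations [Yan91, FMP+15, KW15]. There the query point enters the linear program affinely. The framework of [BPZ15] removes the dependence on a particular encoding, but still asks that objective values be reproduced by affine functions. We ask only that the membership bit be correct.

Section 3 shows that an arbitrary reduction behaves homogeneously on some copy of any finite configuration. Section 4 turns homogeneity into polynomials, and Section 5 derives the separations. Section 6 lists open problems.

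## 2. Preliminary Definitions

Throughout, $k\ge2$, $d\ge3k+1$, and $m=d-2k-1\ge k$. Let $\mathcal Y$ be the space of affine maps from $\mathbf R^d$ to $\mathbf R^k$. For $S\subseteq\mathbf R^k$, let $B_d(S)$ be the class of concepts $y^{-1}(S)$ with $y\in\mathcal Y$. A *finite instance* is a pair $(X_0,Y_0)$, where $X_0\subseteq\mathbf Q^d$ is finite and $Y_0\subseteq\mathcal Y$ is a finite set of surjective maps with rational coefficients.

We say that $B_d(S)$ *reduces* to a class $\mathcal C$ of subsets of $\mathbf R^{D-1}$, written $B_d(S)\trianglelefteq\mathcal C$, if for every finite instance there are $f:X_0\to\mathbf R^{D-1}$ and $g:Y_0\to\mathcal C$ such that
$$y(x)\in S\iff f(x)\in g(y)$$
whenever $y(x)$ is not on the boundary $\partial S$. For other source classes we use the same definition, with finitely many rational points and rationally encoded concepts, and with no exception for boundaries. The target classes are the following.

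- $\mathcal H(r,D)$ consists of all boolean combinations of $r$ halfspaces in $\mathbf R^{D-1}$. The combining function may depend on the concept.
- $\mathcal V(v,D)$ consists of all convex hulls of at most $v$ points in $\mathbf R^{D-1}$.

Let $t(D)$ be the largest $t$ with $\binom{t+m}{m}\le D$. The *norm* of a polynomial is the largest absolute value of a coefficient.

A *kernel of rank $D$* is a nowhere zero function $F(x,y)=\sum_{i=1}^Df_i(x)g_i(y)$, with Borel factors if the domain is infinite. In a reduction to $\mathcal H(r,D)$ we may shift the hyperplanes slightly so that they miss $f(X_0)$. The $r$ affine functions defining $g(y)$, evaluated at $f(x)$, are then kernels $F_1,\dots,F_r$ of rank $D$.

We next define some distributions. Identify $x\in\mathbf R^d$ with the line spanned by $(1,x)$ in $\mathbf R^{d+1}$, a flat with the corresponding linear subspace, and $y$ with a $k\times(d+1)$ matrix. *Uniform* means invariant under orthogonal transformations. Points at infinity form a null set and are ignored.

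For a flat $L$, let $\sigma_L$ be the uniform distribution on its points. Write $\sigma$ when $L=\mathbf R^d$, and $\sigma_y$ when $L=y^{-1}(0)$. If $\dim L\le d-k$, let $\nu_L$ be the distribution of $y=TV$. Here the rows of $V$ are a uniform orthonormal $k$-frame in $L^\perp$, and $T$ is an independent $k\times k$ standard Gaussian matrix. This distribution has a positive density on the maps vanishing on $L$. We write $\nu_{xx'}$ when $L$ is the line through $x$ and $x'$.

An *incidence* is a pair $(x,y)$ with $y(x)=0$. Let $\mu$ be the distribution obtained by drawing $x\sim\sigma$ and $y\sim\nu_{\{x\}}$. We use three facts. The first follows from invariance, and the others from the linear Blaschke–Petkantschin formula [SW08, Section 7.2].

- **(G1)** If $L$ is a uniform flat of dimension at most $d-k$, and $x\sim\sigma_L$ and $y\sim\nu_L$ are independent given $L$, then $(x,y)\sim\mu$. Under $\mu$, the law of $x$ given $y$ is $\sigma_y$. If a second point $x'$ is drawn independently from $\sigma_y$, the law of $y$ given $x,x'$ is $\nu_{xx'}$.
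- **(G2)** If $i\le j+1$ points are drawn independently from a uniform $j$-dimensional flat, their joint law has the same null sets as $\sigma^i$.
- **(G3)** If $L$ is a uniform plane containing a given line $L'$, and $y,y'$ are drawn independently from $\nu_L$, their joint law is absolutely continuous with respect to $\nu_{L'}^2$. This uses $d-2\ge2k$.

We use absolute continuity in its uniform form: all sets of sufficiently small measure under the dominating law have small measure under the other. The laws being compared never depend on the kernels. All constants may depend on $d$ and $k$.

## 3. Arbitrary Reductions are Somewhere Homogeneous

Our goal is a copy of a given finite configuration on which each $F_j(x,y)$ is nearly a function of $y(x)$, after rows and columns are rescaled. The pairs with a given value of $y(x)$ form a sparse graph, so ordinary regularity lemmas do not apply. We use instead the complete bipartite subgraphs formed by the points of a flat and the maps vanishing on it. We begin with a statement about such dense pieces.

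LEMMA 1. *For all $D$ and $\varepsilon>0$ there is an $n$ with the following property. Every $n\times n$ matrix $F$ of rank at most $D$ with nonzero entries has a $3\times3$ submatrix on which $\Lambda=\log|F|$ satisfies*
$$|\Lambda_{ij}+\Lambda_{i'j'}-\Lambda_{ij'}-\Lambda_{i'j}|\le\varepsilon\qquad\text{for all }i,i',j,j'.$$

*Proof.* Color each choice of $i<i'$ and $j<j'$ according to whether this sum is above $\varepsilon$, below $-\varepsilon$, or neither. By the product Ramsey theorem [GRS90], a large enough matrix has a monochromatic submatrix of any prescribed size.

Suppose the color is the first. Keep every $s$th row, where $e^{s\varepsilon}>(D+1)!$, and take a minor of order $D+1$. Undoing an inversion in a permutation multiplies the absolute value of its term by more than $e^{s\varepsilon}$. The diagonal term therefore exceeds all the others together, contradicting the rank bound. Reversing the columns excludes the second color. ∎

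The next lemma passes from dense pieces to all incidences. It fills cycles from a base point, as in the cone arguments for coboundary expansion [Gro10].

LEMMA 2. *For all $D$ and $\varepsilon,\eta>0$ there is a $K$ with the following property. For every kernel $F$ of rank $D$ on $\mathbf R^d\times\mathcal Y$ there are Borel functions $a_\tau,b_\tau$, $1\le\tau\le K$, such that, with $\mu$-probability at least $1-\eta$, some $\tau$ satisfies*
$$\bigl|\log|F(x,y)|-a_\tau(x)-b_\tau(y)\bigr|\le\varepsilon.\tag{1}$$

*Proof.* Let $E$ be any Borel set with $\mu(E)\ge\eta$. It suffices to find one pair $a,b$ satisfying (1) on a subset of $E$ of measure at least $c=c(D,\varepsilon,\eta)>0$. We can then repeat with the incidences not yet covered.

Put $\Lambda=\log|F|$ and $I=\{12,23,31\}$. Choose a uniform plane $L$, points $x_1,x_2,x_3\sim\sigma_L$, and maps $y,y'\sim\nu_L$, independently given $L$. For $ij\in I$ let
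$$\Delta_{ij}(y)=\Lambda(x_i,y)-\Lambda(x_j,y).$$
Let $W_{ij}(y)$ be the set of $y''$ with $|\Delta_{ij}(y'')-\Delta_{ij}(y)|\le\varepsilon/3$. For $ij=12$ we also require $(x_1,y'')\in E$. This set depends only on $x_i$, $x_j$, and $y$.

Take $n$ from Lemma 1 for $\varepsilon/3$, and draw $n$ points and $n$ maps for $L$. By (G1) and Jensen's inequality, all $n^2$ pairs lie in $E$ with probability at least $\eta^{n^2}$. Lemma 1 and symmetry give
$$\Pr[\,y'\in W_{ij}(y)\text{ for all }ij\in I\,]\ge c_1:=\eta^{n^2}/n^5.$$

Given $x_i,x_j$, the event that $y'\in W_{ij}(y)$ and $\nu_{x_ix_j}(W_{ij}(y))<\theta$ has $\nu_{x_ix_j}^2$-measure at most $\theta$. Also, $L$ is then a uniform plane through these points. By (G3), there is a constant $\theta>0$ for which the event has probability at most $c_1/6$. Hence, with probability at least $c_1/2$, all three sets $W_{ij}(y)$ have measure at least $\theta$.

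Now draw $y_{ij}\sim\nu_{x_ix_j}$ independently. Since $\sum_I\Delta_{ij}(y)=0$, with probability at least $c_1\theta^3/2$ we have
$$(x_1,y_{12})\in E\quad\text{and}\quad|\Delta_{12}(y_{12})+\Delta_{23}(y_{23})+\Delta_{31}(y_{31})|\le\varepsilon.\tag{2}$$

Consider a second experiment. Draw $(x_1,y_{12})\sim\mu$, then $x_2\sim\sigma_{y_{12}}$, an independent $x_3\sim\sigma$, and finally $y_{23},y_{31}$ as before. By (G1), the law of the three maps given the points is unchanged. By (G2), the two laws of the points have the same null sets. So (2) has probability at least a constant $c>0$ in this experiment too.

Fix $x_3$ and the auxiliary randomness used to draw $x_2,y_{23},y_{31}$ so that the probability remains at least $c$. Then $y_{31}$ is a function of $x_1$, while $x_2$ and $y_{23}$ are functions of $y_{12}$. The sum in (2) now has the form $\Lambda(x_1,y_{12})-a(x_1)-b(y_{12})$. ∎

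The following is a sparse analogue of the regularity lemma for graphs of bounded VC dimension [LS10]. All colorings are Borel.

LEMMA 3. *For all $V$ and $\eta>0$ there is a $C$ with the following property. Let $h:\mathbf R^d\times\mathcal Y\to\{0,1\}$ be Borel, and suppose the functions $h(x,\cdot)$ form a class of VC dimension at most $V$. Then $\mathbf R^d$ and $\mathcal Y$ can be colored with $C$ colors so that $h(x,y)$ equals a function of the two colors with $\mu$-probability at least $1-\eta$.*

*Proof.* Put $\varepsilon=\eta/6$. Call $x,x'$ *twins* if
$$\nu_{xx'}\{y:h(x,y)\ne h(x',y)\}\le\varepsilon.$$
Under any distribution, a class of VC dimension $V$ splits into at most $C_1(V,\varepsilon)$ parts of $L^1$-diameter at most $\varepsilon$ [Dud78]. Thus each line splits into at most $C_1$ sets of mutual twins.

Draw $(x,y)\sim\mu$ and $x'\sim\sigma_y$, and let $L$ be the line through $x,x'$. Let $\rho(x,L)$ be the probability that $x'$ is a twin of $x$, given $x$ and $L$. By (G1), conditioning also on $y$ does not change it.

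We claim that $\Pr[\rho<\theta]\le\varepsilon$ for a constant $\theta>0$. Given $L$, the law of $x$ is $\sigma_L$. By (G2), the law of $(x,x')$ has the same null sets as $\sigma_L^2$, and it is the same for all $L$ up to rotation. Suppose $A=\{x\in L:\rho(x,L)<\theta\}$ has $\sigma_L(A)>\varepsilon$. The twin pairs in $A^2$ have $\sigma_L^2$-measure at least $\varepsilon^2/C_1$, and hence conditional probability at least a constant $c_2>0$. By the definition of $A$, that probability is at most $\theta$. Any $\theta<c_2$ proves the claim.

If $\rho(x,L)\ge\theta$, let $\kappa(x,x')$ be $1/\rho(x,L)$ for twins and 0 otherwise. If $\rho(x,L)<\theta$, let $\kappa(x,x')=1$. Then $0\le\kappa\le1/\theta$ and $\mathbf E[\kappa\mid x,y]=1$. Using (G1) again,
$$\mathbf E\Bigl|h(x,y)-\int\kappa(x,x')h(x',y)\,d\sigma_y(x')\Bigr|\le\mathbf E\bigl[\kappa(x,x')\,|h(x,y)-h(x',y)|\bigr]\le2\varepsilon.\tag{3}$$
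Note that $\kappa$ does not depend on $y$.

By the weak regularity lemma [FK99], for any $\zeta>0$ we may write $\kappa=\kappa_0+\kappa_1$. Here $\kappa_0$ depends only on the colors of $x,x'$ in a coloring with $C_2(\theta,\zeta)$ colors. The remainder satisfies $|\kappa_1|\le1/\theta$ and $|\int_{A\times A'}\kappa_1\,d\sigma^2|\le\zeta$ for all $A,A'$. By the Cauchy–Schwarz inequality,
$$\Bigl(\mathbf E\Bigl|\int\kappa_1(x,x')h(x',y)\,d\sigma_y(x')\Bigr|\Bigr)^4\le\mathbf E[\kappa_1(x_1,x_2)\kappa_1(x_3,x_2)\kappa_1(x_3,x_4)\kappa_1(x_1,x_4)],\tag{4}$$
where the four points are drawn independently from $\sigma_y$.

Since $d-k\ge3$, these points have a fixed density with respect to $\sigma^4$. Approximate it in $L^1$, within $\theta^4\varepsilon^4/2$, by a finite linear combination of indicators of product sets. On a product set, fixing $x_3,x_4$ bounds the integral in (4) by $4\zeta/\theta^3$ in absolute value. So (4) is at most $\varepsilon^4$ for a small constant $\zeta$.

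By (3), $h$ is now within $3\varepsilon$ in $L^1(\mu)$ of a function of $y$ and the color of $x$. Rounding that function to $\{0,1\}$ gives error probability at most $6\varepsilon$. Color $y$ by the list of its $C_2$ rounded values. ∎

We also need to compare real functions of $x$ and $y$. Let $A:\mathbf R^d\to\mathbf R$ be Borel. By cutting at quantiles, we can split $\mathbf R$ into at most $2/\gamma+1$ intervals, each of which is a single point or has preimage of $\sigma$-measure at most $\gamma$. Call this a *$\gamma$-scale* for $A$. Two numbers *collide* if they lie in the same interval and that interval is not a point. If they do not collide, their intervals determine their order. Clearly,
$$\sigma^2\{(x,x'):A(x)\text{ and }A(x')\text{ collide}\}\le\gamma.\tag{5}$$

LEMMA 4. *For every $\eta>0$ there is a $\gamma>0$ such that, for all Borel $A$ and $B$ and every $\gamma$-scale for $A$, the numbers $A(x)$ and $B(y)$ collide with $\mu$-probability at most $\eta$.*

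*Proof.* Given $y$, the square of the collision probability is at most the probability that $A(x)$ and $A(x')$ collide for independent $x,x'\sim\sigma_y$. Average over $y$ and apply (5) and (G2). ∎

Call an array of numbers $R(i,z)$ *sorted* if, whenever $i\ne i'$, either $R(i,z)\le R(i',z')$ for all $z,z'$, or $R(i,z)\ge R(i',z')$ for all $z,z'$. The $N$ copies and part (c) in the next theorem are needed only for the correlation polytope.

THEOREM 5. *Fix $D,r,N$, a number $0<\varepsilon\le1$, a finite set $\mathcal P\subseteq\mathbf R^m$, and a finite set $\mathcal Q$ of affine maps from $\mathbf R^m$ to $\mathbf R^k$. Let $U=\{q(z):q\in\mathcal Q,\ z\in\mathcal P\}$. There is a finite instance such that, for any kernels $F_1,\dots,F_r$ of rank $D$ on it, we can choose*

- *points $x^i_z\in X_0$ and maps $y_q\in Y_0$, for $i\le N$, $z\in\mathcal P$, $q\in\mathcal Q$, and*
- *nonzero numbers $w_j(u)$ and positive numbers $\alpha_{j,u}(i,z)$, $\beta_{j,u}(q)$, for $j\le r$, $u\in U$,*

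*with the following properties.*

(a) $\|y_q(x^i_z)-q(z)\|\le\varepsilon$.

(b) *If $|w_j(q(z))|\le|w_j(u)|$, then*
$$\left|\frac{F_j(x^i_z,y_q)}{\alpha_{j,u}(i,z)\,\beta_{j,u}(q)}-\frac{w_j(q(z))}{|w_j(u)|}\right|\le\varepsilon.$$

(c) *Every array $\alpha_{j,u}/\alpha_{j',u'}$ is sorted.*

*Proof.* We first describe a random copy of the configuration at a small scale $\delta$. Write $\mathbf R^d=\mathbf R\times\mathbf R^m\times\mathbf R^{2k}$. Let $\Gamma$ be an affine transformation of $\mathbf R^d$ with independent standard Gaussian coefficients. For $s\in\mathbf R$, put
$$\xi(z,s)=\Gamma(s,\sqrt\delta\,z,0).$$
For $q(z)=Bz+c$ and a $k\times2k$ matrix $W$, let $\upsilon(q,W)\in\mathcal Y$ be the map
$$\Gamma(s',z',z'')\longmapsto Wz''+\sqrt\delta\,Bz'+\delta c.$$
Its value at $\xi(z,s)$ is exactly $\delta q(z)$.

Let $s,s',W,W'$ be independent standard Gaussians. As $\delta\to0$, each of the following pairs converges in total variation to a law independent of $z,z',q,q'$:
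$$(\xi(z,s),\xi(z',s')),\qquad(\upsilon(q,W),\upsilon(q',W')),\qquad(\xi(z,s),\upsilon(q,W)-\delta q(z)).\tag{6}$$
To see this, note that the affine group is transitive on pairs of distinct points, on surjective affine maps to $\mathbf R^{2k}$, and on incidences with $y$ surjective. For almost all fixed $s,s',W,W'$, each pair has the form $\Gamma\omega_\delta$, where $\omega_\delta\to\omega_0$ within the relevant orbit. Orbit maps are submersions, so $\omega_\delta=H_\delta\omega_0$ with $H_\delta$ tending to the identity. The law of $\Gamma H_\delta$ tends to that of $\Gamma$ in total variation, and dominated convergence finishes the argument. The limits have densities on their orbits. In particular, the first and third are absolutely continuous with respect to $\sigma^2$ and $\mu$, respectively.

For a given $\delta$, round $x$ to a rational point $\hat x$, and round $y/\delta$ to a surjective rational map $\hat y$. Use a fine finite net on a large bounded set and a default value outside it. We can arrange that $\|\hat\upsilon(\hat\xi)-q(z)\|\le\varepsilon$ with probability at least $1-\delta$, for each $z,q$. The ranges of these roundings form our finite instance. Given kernels on it, extend them by $F_j(x,y)=F_j(\hat x,\hat y)$.

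Next we define colors. Put $\varepsilon'=\varepsilon/5$, and let $\eta>0$ be small. For $u\in U$, let $\mu_u$ be the law of $(x,y+\delta u)$ when $(x,y)\sim\mu$. Lemmas 2–4 hold for $\mu_u$ with the same constants, by translation.

Apply Lemma 2 with error $\varepsilon'$ to every $F_j$ and $\mu_u$, and collect all the pairs $(a_\tau,b_\tau)$ in one list. Each relation (1) is a boolean combination of four inequalities of rank at most $D+1$, and so has bounded VC dimension. Apply Lemma 3 to these relations and to the signs of the $F_j$, and take a common refinement of the colorings. Each pair of colors now names a sign $e(j,u)$ and an index $\tau(j,u)$ such that, with high $\mu_u$-probability,
$$F_j(x,y)=e(j,u)\exp\bigl(a_{\tau(j,u)}(x)+b_{\tau(j,u)}(y)+\vartheta\bigr),\qquad|\vartheta|\le\varepsilon'.\tag{7}$$

For indices $\tau,\tau'$, put
$$R_{\tau\tau'}(x,y)=\exp\bigl(a_\tau(x)+b_\tau(y)-a_{\tau'}(x)-b_{\tau'}(y)\bigr).$$
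Each comparison $R_{\tau\tau'}\ge l\varepsilon'$, for an integer $1\le l\le2/\varepsilon'$, has the form $A(x)\ge B(y)$. Refine the colors by recording the intervals of $A(x)$ and $B(y)$ in a sufficiently fine scale for $A$.

Call a pair with $y(x)=\delta u$ *good* if (7) holds for all $j$ and none of these comparisons has a collision. By Lemmas 2–4, we can make each $\mu_u$ give the good pairs measure at least $1-\eta$. The numbers of colors and of indices are bounded by a constant $C$ that depends on neither $\delta$ nor the kernels. Finally, the *fine color* of $x$ consists of its color together with its interval in a $\gamma$-scale for each $a_\tau-a_{\tau'}$. We choose $\gamma$ below.

Given $\Gamma$, let $\pi_z$ be the distribution of the fine color of $\xi(z,s)$. The number $\mathbf E\langle\pi_z,\pi_{z'}\rangle$ is the probability that the two points in (6) have the same fine color. Expanding the square shows that $\mathbf E\|\pi_z-\pi_{z'}\|_2^2\to0$ as $\delta\to0$, uniformly over colorings. The number of fine colors is bounded, so the expected total variation distance also tends to 0. The same holds for the distributions $\pi'_q$ of the color of $\upsilon(q,W)$.

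Fix $z_0\in\mathcal P$ and $q_0\in\mathcal Q$. Given $\Gamma$, draw a color according to $\pi_{z_0}$. Then draw fine colors $\chi_1,\dots,\chi_N$ independently from $\pi_{z_0}$ conditioned on that color. For each $i,z$, couple a standard Gaussian $s^i_z$ with $\chi_i$ so as to maximize the probability that $\xi(z,s^i_z)$ has fine color $\chi_i$. Independently of this, given $\Gamma$, draw $\chi'\sim\pi'_{q_0}$ and couple Gaussian matrices $W_q$ with it in the same way.

Every triple $(\Gamma,s^i_z,W_q)$ has its original law. We choose the parameters in the following order.

1. By the third limit in (6), we can fix $\eta$ so that, for small $\delta$, all chosen pairs are good with probability at least $0.9$. This fixes $C$.
2. The common color has $\pi_{z_0}$-mass below $\theta$ with probability at most $C\theta$. So, for $i\ne i'$, the probability that $\chi_i,\chi_{i'}$ record a collision in a $\gamma$-scale is at most $C\theta+\lambda/\theta$. Here $\lambda$ is the corresponding probability for $\xi(z_0,s)$ and $\xi(z_0,s')$. By (5) and (6), we can fix $\theta$ and then $\gamma$ so that, for small $\delta$, there is no such collision with probability at least $0.9$.
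3. Take $\delta$ so small that all couplings and roundings also succeed with probability at least $0.9$.

None of these choices depends on the kernels. Fix an outcome in which all three events occur. Let $x^i_z,y_q$ be the roundings of the chosen points and maps. Then (a) holds.

All chosen pairs have the same colors, and hence the same $e(j,u)$ and $\tau(j,u)$. Let $\alpha_{j,u}$ and $\beta_{j,u}$ be the values of $\exp a_{\tau(j,u)}$ and $\exp b_{\tau(j,u)}$ at the chosen points and maps. Put
$$w_j(u)=e(j,u)\,\alpha_{j,u}(1,z_0)\,\beta_{j,u}(q_0).$$
The second event gives (c).

For (b), take $\tau=\tau(j,q(z))$ and $\tau'=\tau(j,u)$. At the pair indexed by $(1,z_0,q_0)$, we have $R_{\tau\tau'}=|w_j(q(z))/w_j(u)|\le1$. All the recorded comparisons have the same outcomes at every chosen pair, so $R_{\tau\tau'}$ is within $\varepsilon'$ of this value at each of them. By (7), the error in (b) is at most $\varepsilon'+2(e^{\varepsilon'}-1)\le\varepsilon$. ∎

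## 4. Reductions are Polynomial

Theorem 5 produces functions of $y(x)$ that nearly preserve low rank. We now identify such functions.

Call $\psi:\{0,\dots,L\}^k\to\mathbf R$ *$D$-tame* if the matrix $(\psi(q_b(z_a)))_{a,b}$ has rank at most $D$ whenever the $z_a$ lie in $\mathbf Z^m$, the $q_b$ are affine maps with integer coefficients, and all $q_b(z_a)$ lie in the box. This amounts to the vanishing of finitely many minors of order $D+1$.

LEMMA 6. *Let $\Pi=(D^2)!$, and let $L$ be sufficiently large in terms of $D$. On each residue class modulo $\Pi\mathbf Z^k$, a $D$-tame function agrees with a polynomial of degree at most $t(D)$.*

*Proof.* First restrict $\psi$ to a line parallel to an axis. The matrix $(\psi(a+b))$, with $0\le a\le D$ and $0\le b\le L-D$, has dependent rows. So $\psi$ satisfies a linear recurrence, and on $[D,L-D]$ it agrees with
$$\psi_0(n)=\sum_\lambda\pi_\lambda(n)\lambda^n.$$
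Here the $\lambda$ are distinct nonzero complex numbers, the $\pi_\lambda$ are nonzero polynomials, and $\sum_\lambda(1+\deg\pi_\lambda)\le D$.

Fix one $\lambda$, and let $T$ be the shift operator. The operator
$$(T-\lambda)^{\deg\pi_\lambda}\prod_{\lambda'\ne\lambda}(T-\lambda')^{1+\deg\pi_{\lambda'}}$$
has degree less than $D$ and takes $\psi_0$ to a nonzero multiple of $\lambda^n$. Thus $(\lambda^{ab})_{0\le a,b\le D^2}$ is a linear combination of the $D$ matrices $(\psi(D+i+ab))$, $0\le i<D$. It has rank at most $D^2$ and is therefore singular. Since it is a Vandermonde matrix, $\lambda$ is a root of unity of order at most $D^2$. Hence $\psi_0$ is a polynomial of degree less than $D$ on each class modulo $\Pi$.

We claim that $\psi=\psi_0$ at the ends of the interval too. For $0\le n<D$, consider the arguments $n+D(a-b)^2$, where $0\le a,b\le D+2D\Pi$. They are affine in the point $(a,a^2)$, so $\psi$ gives a matrix of rank at most $D$. For $\psi_0$, each column is a polynomial in $a$ of degree less than $2D$ on each class modulo $\Pi$. That matrix therefore has rank at most $2D\Pi$. The difference of the two is $\psi(n)-\psi_0(n)$ times an identity matrix of order $D+2D\Pi+1$, so it is zero. For $n>L-D$, use $n-D(a-b)^2$.

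Interpolating one coordinate at a time, we find that on each residue class $\psi(n_0+\Pi n)=p(n)$, for a polynomial $p$ of degree $t\le kD$. Suppose $p\ne0$. The expression $p(Bz+c)$ has degree at most $t$ in each entry of $B$, $c$, and $z$. Its rank, as a matrix indexed by $z$ and $(B,c)$, is therefore the same over the reals as when all entries range over $\{0,\dots,t\}$. By tameness this rank is at most $D$.

On some line, $p$ restricts to a univariate polynomial of degree $t$, whose translates span all univariate polynomials of degree at most $t$. So the span of the functions $z\mapsto p(Bz+c)$ contains all powers up to $t$ of all linear forms. It thus contains all polynomials of degree at most $t$ on $\mathbf R^m$, and $\binom{t+m}{m}\le D$. ∎

THEOREM 7. *Fix $D,r,N$, a number $\varepsilon>0$, and a finite set $U\subseteq\mathbf R^k$. There is a finite instance such that, for any kernels $F_1,\dots,F_r$ of rank $D$ on it, the following holds. There are a single map $y\in Y_0$, points $x^i_u\in X_0$, positive numbers $\lambda_j(i,u)$, and polynomials $p_j$ of norm 1 and degree at most $t(D)$, such that, for $i\le N$, $u\in U$, and $j,j'\le r$:*

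(a) $\|y(x^i_u)-u\|\le\varepsilon$;

(b) $|F_j(x^i_u,y)/\lambda_j(i,u)-p_j(u)|\le\varepsilon$;

(c) *the array $\lambda_j/\lambda_{j'}$ is sorted.*

*Proof.* The polynomials of norm 1 and degree at most $t(D)$ are equicontinuous near $U$. Choose $0<\rho\le\varepsilon/2$ so that each changes by at most $\varepsilon/2$ within distance $\rho$ of any point of $U$.

Take $G_0=\{0,\dots,L\}^k$ with $\Pi^r\mid L+1$, and an invertible affine map $\varphi$ of $\mathbf R^k$. Choose them so that the image under $\varphi$ of each residue class modulo $\Pi^r$ comes within $\rho$ of every point of $U$. For $j\le r$, each class modulo $\Pi^j$ is an affine copy of a box. Take $L$ large enough that Lemma 6 applies to all these boxes.

Apply Theorem 5 with a small error $\varepsilon_1$. In $\mathcal P$ and $\mathcal Q$, include points and maps realizing all the minors that define tameness on all these boxes, with values transported by $\varphi$. Include also the points $(n,0)\in\mathbf R^k\times\mathbf R^{m-k}$ for $n\in G_0$, and the map $q_*(n,n')=\varphi(n)$.

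We choose classes $G_0\supseteq G_1\supseteq\dots\supseteq G_r$ in turn. Let $n_j$ maximize $|w_j(\varphi(n))|$ on $G_{j-1}$, and put $u_j=\varphi(n_j)$. On $G_{j-1}$ define
$$\psi_j(n)=w_j(\varphi(n))/|w_j(u_j)|.$$
This function has maximum absolute value 1. By Theorem 5(b), each matrix testing its tameness is entrywise within $\varepsilon_1$ of a matrix of rank at most $D$. By compactness, for any prescribed $\varepsilon_2>0$, a small enough $\varepsilon_1$ forces $\psi_j$ to be within $\varepsilon_2$ of a $D$-tame function.

Let $G_j$ be the class of $n_j$ modulo $\Pi^j$. By Lemma 6, there is a polynomial $\pi_j$ of degree at most $t(D)$ with $|\psi_j-\pi_j\circ\varphi|\le\varepsilon_2$ on $G_j$. For $\varepsilon_2\le1/2$ we have $|\pi_j(u_j)|\ge1/2$. So $\|\pi_j\|\ge c$, where $c>0$ depends only on $D$ and $\varphi(G_0)$. Put $p_j=\pi_j/\|\pi_j\|$.

For $u\in U$, choose $n\in G_r$ with $\|\varphi(n)-u\|\le\rho$. Let $x^i_u=x^i_{(n,0)}$ and $y=y_{q_*}$, and put
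$$\lambda_j(i,u)=\|\pi_j\|\,\alpha_{j,u_j}(i,(n,0))\,\beta_{j,u_j}(q_*).$$
The errors in (a) and (b) are at most $\varepsilon/2+\varepsilon_1$ and $\varepsilon/2+(\varepsilon_1+\varepsilon_2)/c$. Both are at most $\varepsilon$ if $\varepsilon_2$ and then $\varepsilon_1$ are chosen small. Part (c) is inherited from Theorem 5. ∎

Say that nonzero polynomials $p_1,\dots,p_r$ and a function $\Phi:\{\pm1\}^r\to\{0,1\}$ *describe* $S$ if
$$u\in S\iff\Phi(\operatorname{sgn}p_1(u),\dots,\operatorname{sgn}p_r(u))=1$$
for every $u\notin\partial S$ at which no $p_j$ vanishes. We can now prove the main theorem.

THEOREM 8. *If $B_d(S)\trianglelefteq\mathcal H(r,D)$, then $S$ is described by $r$ polynomials of degree at most $t(D)$, together with one of the combining functions used by the reduction. Conversely, if $r$ polynomials of degree at most $t$ describe $S$, then $B_d(S)\trianglelefteq\mathcal H\bigl(r,\binom{t+d}{d}\bigr)$.*

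*Proof.* Enumerate the rational points outside $\partial S$, and let $U_l$ consist of the first $l$. Choose $\varepsilon_l\to0$, each smaller than the distance from $U_l$ to $\partial S$. Apply the reduction to the instance that Theorem 7 provides for $U_l$ and $\varepsilon_l$. We obtain polynomials $p^{(l)}_j$ and the combining function $\Phi_l$ of $g(y)$.

Pass to a subsequence on which $\Phi_l=\Phi$ and $p^{(l)}_j\to p_j$. The limits have norm 1. If $u\notin\partial S$ is rational and no $p_j(u)$ is zero, then eventually $F_j(x^1_u,y)$ has the sign of $p_j(u)$ for every $j$. Also, $y(x^1_u)$ lies on the same side of $\partial S$ as $u$. The required equivalence therefore holds at $u$, and it extends to the other points by density.

For the converse, let $f(x)$ list the nonconstant monomials of degree at most $t$. Translate each $y$ slightly so that no $p_j$ vanishes on $y(X_0)$, and use the halfspaces $p_j(y(x))>0$. ∎

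## 5. Negative Results

We start with a simple property of descriptions.

LEMMA 9. *Suppose $p_1,\dots,p_r$ describe $S$. Then their product vanishes at every point that is a limit of both interior and exterior points of $S$. If $S$ is a full-dimensional polytope and the affine function $\ell$ defines a facet, then $\ell$ divides some $p_j$ with odd multiplicity.*

*Proof.* Near a point where no $p_j$ vanishes, all the signs are constant. This gives the first claim. For the second, write $p_j=\ell^{e_j}s_j$ with $\ell\nmid s_j$. Choose a relative interior point of the facet where no $s_j$ vanishes. Some sign must change as we cross the facet there, so some $e_j$ is odd. ∎

Facets reduce to vertices with little loss. Consider $\{x\in\mathbf R^d:Ax\le b\}$, with $r$ inequalities. Take a simplex $\Delta\supseteq X_0$ and a large $M$. For $x\in X_0$, the inequalities hold exactly when $(x,0)$ lies in
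$$\Bigl\{(x',Ax'-b+s):x'\in\Delta,\ s\ge0,\ \sum_is_i\le M\Bigr\}.$$
This polytope lies in $\mathbf R^{d+r}$ and has $(d+1)(r+1)$ vertices. There is no comparable reduction in the other direction.

THEOREM 10. *Let $d=3k+1$. If the polytopes with at most $2d$ vertices in $\mathbf R^d$ reduce to $\mathcal H(r,D)$, then*
$$D\ge2^k\qquad\text{or}\qquad r\log_2D\ge2^k.$$

*Proof.* Let $S=\{u\in\mathbf R^k:\|u\|_1\le1\}$. For a surjective rational $y$, choose rational affine coordinates $(u,z)$ on $\mathbf R^d$ with $u=y(x)$. Let $\Delta\subseteq\mathbf R^{d-k}$ be a rational simplex with 0 in its interior. The convex hull of $S\times\{0\}$ and $\{0\}\times M\Delta$ has at most $d+k+1\le2d$ vertices. It contains no point with $\|u\|_1>1$. For large $M$, it contains every point of $X_0$ with $\|u\|_1<1$. The hypothesis therefore gives $B_d(S)\trianglelefteq\mathcal H(r,D)$.

The polytope $S$ has $2^k$ facets, so Theorem 8 and Lemma 9 give $r\,t(D)\ge2^k$. Here $m=k$, and $\binom{t+k}{k}\ge2^{\min(t,k)}$. If $D<2^k$, it follows that $t(D)\le\log_2D$. ∎

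Counting facets says little when the target is given by its vertices, since it may have exponentially many facets itself. We use instead a nonlinear form of the rectangle covering bound of Yannakakis [Yan91].

LEMMA 11. *Let $S$ be a full-dimensional polytope with $B_d(S)\trianglelefteq\mathcal V(v,D)$. Then $S$ is described by polynomials $p_1,\dots,p_r$ of degree at most $t(D)$, nonnegative on $S$, with the following property. For every finite $U\subseteq S$, the pairs $(j,u)$ can be divided into $v$ classes so that any two pairs $(j,u),(j',u')$ in one class satisfy*
$$p_j(u)\,p_{j'}(u')\le v^2\,p_j(u')\,p_{j'}(u).\tag{8}$$

*Proof.* Each target polytope is defined by $r=r(v,D)$ affine inequalities $h_j\ge0$. On a finite instance, add a small positive constant to each $h_j$, so that none vanishes on $f(X_0)$ and the classification is unchanged. Follow the proof of Theorem 8 with these kernels, taking $N>v^{rl}$ at stage $l$. The combining function is the conjunction, so the limit polynomials are nonnegative on $S$.

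Consider one stage, and let $c_1,\dots,c_v$ be the points whose hull is $g(y)$. Write $F_j(x)$ for $F_j(x,y)$. If $u\in U_l$ is interior to $S$ and $x=x^i_u$, then $f(x)$ is a convex combination $\sum_s\omega_s(x)c_s$. Hence
$$F_j(x)=\sum_{s=1}^v\omega_s(x)h_j(c_s),$$
with all terms nonnegative. For each $(j,u)$, record the index of a largest term. By the choice of $N$, two copies $i\ne i'$ give the same table of indices. This table defines the classes.

Suppose $(j,u)$ and $(j',u')$ both have index $s$. Let $x$ be the point for $u$ in either of the two copies, and let $x'$ be the point for $u'$ in the other. Then
$$F_j(x)F_{j'}(x')\le v^2\omega_s(x)h_j(c_s)\,\omega_s(x')h_{j'}(c_s)\le v^2F_j(x')F_{j'}(x).$$
By Theorem 7(c), we may assign the copies so that $\lambda_j/\lambda_{j'}$ is no larger at $x'$ than at $x$. The inequality between the outer terms then remains true with $F_j,F_{j'}$ replaced by $F_j/\lambda_j$ and $F_{j'}/\lambda_{j'}$.

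For a fixed finite set of rational interior points, pass to a subsequence of stages on which the classes are constant. Theorem 7(b) gives (8) in the limit. An arbitrary finite $U\subseteq S$ is a limit of such sets, and we pass once more to a subsequence with constant classes. ∎

We also need the following counting lemma.

LEMMA 12 [KW15]. *Let $R$ be a set of pairs $(a,b)$ of disjoint subsets of $\{1,\dots,n\}$. If $|a\cap b'|\ne1$ for all $(a,b),(a',b')\in R$, then $|R|\le2^n$.*

Identify subsets of $\{1,\dots,n\}$ with their indicator vectors. The *correlation polytope* $\mathrm{COR}_n$ is the convex hull of the points $w_b=(b_ib_j)_{i\le j}$. It has full dimension $k=n(n+1)/2$.

THEOREM 13. *Let $n\ge5$ and $d=3k+1$. If $B_d(\mathrm{COR}_n)\trianglelefteq\mathcal V(v,D)$, then*
$$v\ge\frac{(3/2)^n}{2(n+1)^{3t(D)}}.$$
*In particular, $\max(v,D)\ge2^{n/12}$.*

*Proof.* Put $t=t(D)$, and take the polynomials of Lemma 11. For $|a|\ge2$, let $\ell_a$ be the affine function with
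$$\ell_a(w_b)=(|a\cap b|-1)(|a\cap b|-2).$$
It is nonnegative on the polytope; this is one of the clique inequalities of [Pad89]. Let $T_a$ consist of the $w_b$ with $|b|\le3$ and $\ell_a(w_b)=0$.

We check that $T_a$ affinely spans the hyperplane $\ell_a=0$. An affine function vanishing on $T_a$ is a multilinear quadratic in $b$, with coefficients $c_i,c_{ij}$. Subtract a multiple of $\ell_a$ to remove its constant term. Let $i,i'\in a$ and $j,j'\notin a$ be distinct. The sets $\{i\}$ and $\{i,i'\}$ give $c_i=c_{ii'}=0$. The sets $\{i,j\}$, $\{i',j\}$, and $\{i,i',j\}$ then give $c_j=c_{ij}=0$. Finally, $\{i,j,j'\}$ gives $c_{jj'}=0$. This proves the claim, and shows that $\ell_a$ defines a facet.

By Lemma 9, some $p_{j(a)}$ equals $\ell_a^{e}s_a$, where $e\ge1$ and $\ell_a\nmid s_a$. The factor $s_a$ may vanish at the vertices $w_b$, so we move to a point where it does not. A polynomial of degree at most $t$ on an affine space is determined by its values at the averages of $t$ points, with repetition, from an affine basis. Hence $s_a(z_a)\ne0$ for some average $z_a$ of $t$ points of $T_a$. There are at most $(n+1)^{3t}$ possible points $z_a$ in all.

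The number of disjoint pairs $(a,b)$ with $|a|\ge2$ is $3^n-2^n-n2^{n-1}\ge3^n/2$. So there is a point $z$ such that at least $3^n/(2(n+1)^{3t})$ of these pairs have $z_a=z$. Put $u_b=(1-\theta)z+\theta w_b$, with $\theta>0$ small. Whenever $z_a=z$, we have $s_a(u_b)\ne0$ and $\ell_a(u_b)=\theta\ell_a(w_b)$. Thus $p_{j(a)}(u_b)$ is positive if $a\cap b=\varnothing$, and zero if $|a\cap b|=1$.

Apply Lemma 11 to the points $u_b$. Assign each disjoint pair $(a,b)$ with $z_a=z$ to the class of $(j(a),u_b)$. By (8), each class satisfies the hypothesis of Lemma 12, and so contains at most $2^n$ pairs. This proves the first bound.

Let $t_0=\lfloor n/(12\log_2(n+1))\rfloor$. If $t\le t_0$, then $v\ge(3/2)^n2^{-n/4-1}\ge2^{n/12}$. Otherwise, since $m=k$ and $t_0+1\le n/2$,
$$D\ge\binom{k+t_0+1}{t_0+1}\ge(n+1)^{t_0+1}\ge2^{n/12}.\qquad∎$$

The reductions of [LW94] may also exchange the two labels. This does not affect Theorem 10, because $\mathcal H(r,D)$ is closed under complement. Nor does it help in Theorem 13. It would give describing polynomials that are all nonnegative outside the polytope. By Lemma 9, one of them changes sign across a facet hyperplane, and that hyperplane extends outside the polytope.

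Theorem 8 also transfers boolean lower bounds to geometric ones. For $\phi:\{\pm1\}^k\to\{0,1\}$, let $S_\phi$ be the union of the open orthants accepted by $\phi$. Thus $B_d(S_\phi)$ applies $\phi$ to $k$ halfspaces.

COROLLARY 14. *If $B_d(S_\phi)\trianglelefteq\mathcal H(r,D)$, then $\phi$ is obtained from one of the combining functions by replacing each input with a parity of at most $t(D)$ variables, or with its negation.*

*Proof.* Evaluate the polynomials of Theorem 8 at $(e_1M_1,\dots,e_kM_k)$, where $e\in\{\pm1\}^k$ and $M_1\gg\dots\gg M_k\gg1$. Each has the sign of its lexicographically leading term, which is a signed parity of $e$. ∎

For example, intersections of two halfspaces in $\mathbf R^7$ do not reduce to halfspaces in any dimension. Majorities of three halfspaces in $\mathbf R^{10}$ do not reduce to polytopes of any fixed size, with or without exchanging labels, since neither majority nor its negation is a conjunction of parities. Hence the completeness theorem of [LW94] cannot be made precision-free.

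Finally, some classes do not reduce however many halfspaces are allowed.

COROLLARY 15. *Let $S$ be the cone of positive semidefinite $n\times n$ matrices, $n\ge2$. If $B_d(S)\trianglelefteq\mathcal H(r,D)$ for some $r$, then $D\ge2^n$. If instead $S=\{u\in\mathbf R^2:u_2>e^{u_1}\}$, then $B_d(S)$ reduces to no $\mathcal H(r,D)$.*

*Proof.* In both cases the product of the describing polynomials vanishes on $\partial S$, by Lemma 9. The boundary of the cone is Zariski dense in the zero set of the symmetric determinant, which is irreducible. So some $p_j$ has degree at least $n$, and $D\ge\binom{n+m}{n}\ge2^n$. In the second case, no nonzero polynomial vanishes on the graph of the exponential function. ∎

## 6. Conclusion

For the classes $B_d(S)$, arbitrary precision-free reductions to combinations of halfspaces achieve what polynomial features achieve, up to replacing $d$ by $d-2k-1$ in the dimension count. Under these reductions, vertices are exponentially more expressive than facets, and vertices are themselves exponentially far from expressing correlation polytopes or semidefinite cones.

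Our proofs use compactness and give no useful bound on the precision of the hard instances. It would be interesting to show that the size of a reduction in Theorems 10 and 13 must grow as a power of the bit length, until it reaches the exponential bound. Whether facets are prediction complete for P in the original sense of [PW90] remains open.

The polygon example shows that some spare dimensions are necessary, but we have not tried to minimize the requirement $d\ge3k+1$. We also leave open whether Theorem 13 holds with semidefinite programs as the target.
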